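\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[theo]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Per}{Per}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\textbf{Interface identification from one measurement\\ in nonlocal models with two horizons}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\small
\noindent\textbf{Abstract.}
We consider steady nonlocal diffusion in dimension $d\ge2$, where an inclusion and its background each have a known truncated jump kernel, selected by the point of departure. Suppose that the background kernel is radial and that the radial symbols of the two kernels have finitely many common zeros, as they do for the standard sharply truncated kernels with different horizons. We prove that the exterior flux produced by any one nonnegative, nonzero, interface--independent forcing term determines, up to a null set, a compact inclusion with connected complement. No regularity or convexity is needed. For radial standard kernels with different horizons and inclusions with a uniform density bound, the convex hull depends H\"older continuously on this measurement. Explicit examples show that uniqueness can fail for inclusions with cavities, and for smooth simply connected inclusions if the interaction balls are replaced by squares.
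\normalsize

\section{Introduction}

Nonlocal operators with a finite range of interaction, called the horizon, are used in peridynamics, anomalous diffusion and population dispersal; see, e.g., \cite{DGLZ,CCEM}. In a heterogeneous medium the kernel changes across material interfaces, and so may the horizon. Schulz, Schuster and Vollmann \cite{SSV} formulate such a model, with a separate interaction set for each material, and recover the interface numerically from one measured state by shape optimization. They point out that identifiability depends on the kernel and on the forcing term, but they do not decide when it holds. The question is most relevant when the state cannot be observed near the interface.

For the classical conductivity equation this is the inverse inclusion problem with one measurement. Uniqueness results for it concern special classes of shapes, such as convex polyhedra \cite{FI,BFS} and balls \cite{KS}; see \cite{Tsou} for recent work on stability for polyhedra. Even with all boundary measurements the problem is exponentially unstable \cite{DR}. For the fractional Schr\"odinger equation one exterior measurement determines a potential \cite{GRSU} or an obstacle \cite{CLL}, and rough fractional conductivities are treated in \cite{UZ}. Exponential instability occurs there as well \cite{RS}. The fractional theory is built on unique continuation from arbitrarily small open sets, which fails for truncated kernels \cite{BS}. For truncated kernels, a diffusion parameter is estimated from interior data in \cite{DG}, and a reaction coefficient in an evolution equation is recovered from infinitely many sources in \cite{ZD}. We know of no earlier theorem that identifies an interface in a finite horizon model from one exterior measurement.

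In this paper we prove such a theorem for the models of \cite{SSV} in which a particle jumps according to a translation invariant kernel of the material it is leaving. The background kernel is radial, and the two kernels satisfy a spectral condition, which holds for standard kernels with different horizons. Then \emph{every} nonnegative, nonzero forcing term that does not depend on the interface produces a flux which determines the outer boundary of an \emph{arbitrary measurable} inclusion, together with everything less than one background horizon beneath it (Theorem \ref{thm:main}). In particular, the flux distinguishes any two Jordan curves in the plane. It follows that, for solid inclusions of finite perimeter, perimeter regularized shape optimization converges to the true inclusion as the noise tends to zero.

For radial standard kernels with different horizons and inclusions with a density bound, we also prove a H\"older estimate for the convex hull (Theorem \ref{thm:stab}). The depth of one horizon in the uniqueness theorem is exact, and the theorem is false if the interaction sets are squares (Theorem \ref{thm:cloak}). Thus the shape of the interaction set can decide whether an interface is identifiable.

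The main idea is to regard the densities in the two materials as separate unknowns. They satisfy one convolution equation with constant coefficients, from which the interface has disappeared. If two inclusions give the same flux, the differences of these densities derive from a common potential. This forces them to be continuous at the outer boundary, where positivity would force them to jump if the inclusions differed. The tools are classical: division of entire functions, and John's support theorem \cite{John} as extended to radial convolutions by Volchkov \cite{Vol}. Conditions on common zeros go back to the two--radius theorems of Delsarte and Zalcman \cite{Zal}. Probing a convex hull with exponential solutions is the idea of Ikehata's enclosure method \cite{Ike}.

The paper is organized as follows. Section \ref{sec:problem} formulates the problem, and Section \ref{sec:basic} collects what we need about convolution equations. Identifiability is proved in Section \ref{sec:unique} and stability in Section \ref{sec:stab}. Section \ref{sec:cloak} contains the counterexamples. Two technical proofs are given in the appendices.

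\section{Problem formulation}\label{sec:problem}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded connected Lipschitz domain, and fix a compact set $K\subset\Omega$. An \emph{inclusion} is a measurable set $E\subset K$. We put $\chi_1:=\chi_E$ and $\chi_2:=1-\chi_E$ and consider the interface--dependent kernel
\[
\gamma_E(x,y):=\chi_1(x)\,k_1(y-x)+\chi_2(x)\,k_2(y-x).
\]
In the notation of \cite{SSV} this means $\Omega_1=E$ and $\gamma_{i1}=\gamma_{i2}=\gamma_{iI}$. The \emph{state} $u$ solves
\begin{equation}\label{eq:model}
\int_{\R^d}\big(u(x)\gamma_E(x,y)-u(y)\gamma_E(y,x)\big)\,dy=f(x)\quad\text{in }\Omega,\qquad u=0\quad\text{outside }\Omega .
\end{equation}
We treat square integrable and singular kernels together.

\medskip\noindent\textbf{Assumption (K0):} For $i=1,2$ we have $k_i=c_i(k_0+j_i)$, where $c_i>0$ and $j_i\in L^2(\R^d)$ is nonnegative with compact support. For some $\varepsilon>0$,
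\begin{itemize}
\item either $k_0=\chi_{B_\varepsilon}$ (\emph{square integrable case}, in which we set $s:=0$),
\item or $k_0(x)=|x|^{-d-2s}\chi_{B_\varepsilon}(x)$ with $0<s<1$ (\emph{singular case}).
\end{itemize}
This assumption is in force throughout. The \emph{horizon} $\delta_i$ is the smallest radius with $\supp k_i\subset\overline{B}_{\delta_i}$.

\begin{ex}\label{ex:standard}
A \emph{standard kernel} with horizon $\delta$ is either $g\chi_{B_\delta}$ with a positive $g\in C^\infty(\R^d)$, or $c|x|^{-d-2s}\chi_{B_\delta}$ with $c>0$ and $0<s<1$. Two kernels of the first kind satisfy (K0), and so do two of the second kind with the same $s$.
\end{ex}

For $i=0,1,2$ let $L_iv(x):=\mathrm{p.v.}\int(v(x)-v(y))k_i(x-y)\,dy$. This is the convolution with a compactly supported distribution, also denoted by $L_i$, which equals $-k_i$ away from the origin. In terms of the \emph{phase densities} $u_i:=\chi_iu$, equation \eqref{eq:model} reads
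\begin{equation}\label{eq:state}
L_1u_1+L_2u_2=f\quad\text{in }\mathcal D'(\Omega).
\end{equation}
A solution is a function $u$ that satisfies \eqref{eq:state} and for which $w:=c_1u_1+c_2u_2$ belongs to the energy space
\[
V:=\{w\in H^s(\R^d): w=0\text{ a.e. outside }\Omega\}.
\]
Extending $f$ by zero, we define the \emph{exterior flux}
\begin{equation}\label{eq:flux}
N_E:=f-L_1u_1-L_2u_2\in H^{-1}(\R^d).
\end{equation}
It has compact support and vanishes in $\Omega$. Outside $\overline\Omega$ it is the function $\int_\Omega u(y)\gamma_E(y,x)\,dy$, the rate at which mass arrives at a point $x$ of the interaction domain. In the square integrable case $N_E$ is just this function.

\medskip\noindent\textbf{Assumption (F):} The forcing term $f\in L^2(\Omega)$ is nonnegative, nonzero and independent of $E$.
\medskip

The support of $f$ may be arbitrarily small and far from $E$. In the square integrable case, a volume constraint $u=g$ outside $\Omega$ acts as the forcing term $k_2*g$, so that excitation from the exterior is included.

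\begin{lem}\label{lem:state}
For every inclusion $E$ and every $f\in L^2(\Omega)$, problem \eqref{eq:state} has a unique solution. If (F) holds, there are constants $c_*,C>0$, independent of $E$, such that
\[
\|u\|_{L^2}\le C\qquad\text{and}\qquad u\ge c_*\quad\text{a.e. in }K .
\]
In this case $\chi_{E_n}\to\chi_E$ in $L^1$ implies $N_{E_n}\rightharpoonup N_E$ in $H^{-1}$.
\end{lem}

The proof is given in Appendix \ref{app:state}. The problem we study is the following.
\begin{framed}
\centering Given $k_1$, $k_2$, one forcing term $f$ and the flux $N_E$, determine $E$.
\end{framed}

Some condition on the kernels is necessary. If $k_1=\lambda k_2$ and (F) holds, then $\lambda u_1+u_2$ is the state of the homogeneous medium, and $N_E$ does not depend on $E$. Define the \emph{radial symbols}
\begin{equation}\label{eq:symbol}
\ell_i(z):=\frac1{|S^{d-1}|}\int_{S^{d-1}}\int_{\R^d}\big(1-\cos(z\,\omega\cdot x)\big)k_i(x)\,dx\,d\omega,\qquad z\in\C .
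\end{equation}
They are even entire functions, positive on $\R\setminus\{0\}$, with a double zero at the origin.

\medskip\noindent\textbf{Assumption (K1):} The kernel $k_2$ is radial, and $\ell_1$ and $\ell_2$ have only finitely many common zeros.
\medskip

The kernel $k_1$ need not be radial or even symmetric. Sufficient conditions for (K1) are given in Proposition \ref{prop:K1}.

\section{Basic concepts for convolution equations}\label{sec:basic}

\subsection{Notations and classical results}

We write $\mathcal E'$ for the compactly supported distributions and $\hat v(\zeta)=\int e^{-i\zeta\cdot x}v(x)\,dx$ for the Fourier--Laplace transform. Thus $\ell_i(z)$ is the mean of $\hat L_i(z\omega)$ over $\omega\in S^{d-1}$. If $k_i$ is radial, then $\hat L_i(\zeta)=\ell_i(z)$ whenever $\zeta\cdot\zeta=z^2$. We use the following results.
\begin{itemize}
\item \emph{Theorem of supports} (Titchmarsh, Lions; \cite[Theorem 4.3.3]{Hor}). For nonzero $v,w\in\mathcal E'$ one has $\conv\supp(v*w)=\conv\supp v+\conv\supp w$. By truncation, $\min\supp(v*w)=\min\supp v+\min\supp w$ for nonzero distributions on $\R$ with supports bounded below.
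\item \emph{Division by a polynomial} \cite[Theorem 7.3.2]{Hor}. If $v\in\mathcal E'$, $p$ is a polynomial and $\hat v/p$ is entire, then $\hat v/p=\hat w$ for some $w\in\mathcal E'$ with $\conv\supp w=\conv\supp v$.
\item \emph{Division theorem} (Ehrenpreis; \cite[Section 16.3]{Hor}). Let $v,M\in\mathcal E'$ with $|\hat M(\xi)|\ge c(1+|\xi|)^{-n}$ on $\R^d$, $c>0$. If $\hat v/\hat M$ is entire, it is the transform of an element of $\mathcal E'$.
\item \emph{Holmgren's theorem} \cite[Theorem 8.6.8]{Hor}. A solution of the wave equation in the double cone $|x|+|t|<T$ which vanishes for small $|x|$ vanishes in the whole cone.
\end{itemize}
We also need an elementary observation:
\begin{equation}\label{eq:cont}
\text{if }\psi\in L^2_{loc}(\R^d)\text{ is smooth in an open set }U,\text{ then }L_i\psi\text{ is continuous in }U .
\end{equation}
Indeed, let $\eta\in C_c^\infty(U)$ equal one near $x_0\in U$. Then $L_i(\eta\psi)$ is smooth. Near $x_0$, the remainder $-k_i*((1-\eta)\psi)$ does not involve the singularity of $k_i$ and is a convolution of two $L^2$ functions.

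\subsection{Unique continuation}

Radial convolution equations admit unique continuation from balls that are larger than the horizon. This is due to John and Volchkov \cite{John,Vol}. We include a short proof of the version we need.

\begin{lem}\label{lem:john}
Let $\mathfrak m\in\mathcal E'(\R)$ be even with $\conv\supp\mathfrak m=[-\delta,\delta]$, $\delta>0$, and let $M\in\mathcal E'(\R^d)$ satisfy $\hat M(\xi)=\hat{\mathfrak m}(|\xi|)$. Let $\mu\in\mathcal E'(\R^d)$, and suppose that $M*\mu=0$ in a connected open set $W$. If $\mu$ vanishes near $\overline B_\delta(x_0)$ for some $x_0\in W$, then $\mu=0$ in $W+B_\delta$.
\end{lem}

\begin{proof}
We first claim that if $\mu=0$ in $B_{\delta+r_0}$ and $M*\mu=0$ in $B_r$, where $0<r_0<r$, then $\mu=0$ in $B_{\delta+r}$. By mollification we may assume $\mu\in C_c^\infty$. Let $v(\cdot,t):=\cos(t\sqrt{-\Delta})\mu$. Since $\mathfrak m$ is even, the convolution in time satisfies
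\[
\mathfrak m*_tv=\cos(t\sqrt{-\Delta})(M*\mu).
\]
Fix $|x|<r_0$ and put $g:=v(x,\cdot)$. By finite speed of propagation, $g$ vanishes near $[-\delta,\delta]$, and $\mathfrak m*g$ vanishes for $|t|<r-|x|$. Let $g_\pm:=g\chi_{\{\pm t>0\}}$. Then $\mathfrak m*g_\pm$ is supported in $\{\pm t>0\}$, so $\mathfrak m*g_+=0$ for $t<r-|x|$. The theorem of supports and the evenness of $g$ give $g=0$ for $|t|<\delta+r-|x|$. By Holmgren's theorem, $v=0$ for $|x|+|t|<\delta+r$. Setting $t=0$ proves the claim.

The set of $x\in W$ such that $\mu$ vanishes near $\overline B_\delta(x)$ is open and nonempty. By the claim it is closed in $W$. Hence it equals $W$.
\end{proof}

If $k_2$ is radial, the lemma applies to $M=L_2$ with $\delta=\delta_2$. Indeed, $\ell_2$ is the transform of the image of $L_2$ under $x\mapsto x_1$, and this image equals $-\int k_2(t,x')\,dx'$ for $t\ne0$.

\subsection{Zeros of the radial symbols}

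The large zeros of the symbol of a standard kernel lie near a logarithmic curve which is determined by the horizon. Put $\alpha:=(d+1)/2$ and write $y:=\Im z$.

\begin{lem}\label{lem:symbol}
Let $\ell$ be the radial symbol of a standard kernel $k$ with horizon $\delta$. Then $\ell=P-Q$, where $P$ and $Q$ are even, entire and real on $\R$. There are $a,b>0$ such that, as $|z|\to\infty$ with $\Re z\ge0$ and $y\ge0$,
\begin{equation}\label{eq:asym}
\begin{aligned}
P(z)&=az^{2s}(1+o(1))+O\big(|z|^{-\alpha-1}e^{\delta y/4}\big),\\
Q(z)&=b(-iz)^{-\alpha}e^{-i\delta z}\big(1+O(|z|^{-1}+e^{-\delta y})\big).
\end{aligned}
\end{equation}
If $k=g\chi_{B_\delta}$, then $a=\|k\|_{L^1}$ and $b=C(d,\delta)\int_{\partial B_\delta}g$.
\end{lem}

The proof is given in Appendix \ref{app:symbol}. The ratio of the two leading terms in \eqref{eq:asym} has modulus $(b/a)|z|^{-\alpha-2s}e^{\delta y}$, and $\ell(-\bar z)=\overline{\ell(z)}$. Hence, if $0<\beta'<(\alpha+2s)/\delta<\beta''$, there is $c>0$ such that for large $|z|$
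\begin{equation}\label{eq:lower}
\begin{aligned}
|\ell(z)|&\ge c &&\text{if }\ 0\le y\le\beta'\log(2+|\Re z|),\\
|\ell(z)|&\ge c|z|^{-\alpha}e^{\delta y}\ge c &&\text{if }\ y\ge\beta''\log(2+|\Re z|).
\end{aligned}
\end{equation}
Along any sequence of zeros tending to infinity in the upper half plane we therefore have $y\to\infty$, and then by \eqref{eq:asym}
\begin{equation}\label{eq:zeros}
|z|^{-\alpha-2s}e^{\delta y}\to a/b .
\end{equation}

\begin{prop}\label{prop:K1}
Let $k_2$ be radial. Then (K1) holds in each of the following cases.
\begin{enumerate}
\item[(i)] Both kernels are standard and $\delta_1\ne\delta_2$.
\item[(ii)] The kernels $k_i=g_i\chi_{B_\delta}$ are standard, and the two ratios $\int_{\partial B_\delta}g_i\big/\int_{B_\delta}g_i$ are different.
\item[(iii)] The kernels are arbitrary subject to (K0), and $k_1$ is replaced by $k_1(\cdot/\lambda)$, where $\lambda>0$ lies outside a certain countable set.
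\end{enumerate}
\end{prop}

\begin{proof}
In cases (i) and (ii) no sequence tending to infinity satisfies \eqref{eq:zeros} for both kernels. In case (iii), (K0) is preserved with a smaller $\varepsilon$, and the new symbol is $\lambda^d\ell_1(\lambda z)$. It shares a nonzero zero with $\ell_2$ only if $\lambda$ is the quotient of a zero of $\ell_1$ and a zero of $\ell_2$.
\end{proof}

\section{Identifiability of the interface}\label{sec:unique}

Let $E,E'$ be inclusions with states $u,u'$ for the same forcing term, and put
\[
\phi_1:=\chi_Eu-\chi_{E'}u',\qquad \phi_2:=(1-\chi_E)u-(1-\chi_{E'})u' .
\]
By \eqref{eq:flux}, and by inspection of the four possible cases, we have on all of $\R^d$
\begin{equation}\label{eq:two}
L_1\phi_1+L_2\phi_2=N_{E'}-N_E\qquad\text{and}\qquad\phi_1\phi_2=-\chi_{E\triangle E'}\,uu' .
\end{equation}
Convolutions commute, so every pair $(L_2\psi,-L_1\psi)$ solves the homogeneous version of the first equation. The next lemma provides a converse and locates the singularities of $\psi$.

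\begin{lem}[\textbf{\textit{Common potential}}]\label{lem:potential}
Assume (K1). Let $\phi_1,\phi_2\in L^2(\R^d)$ have compact support and satisfy $L_1\phi_1+L_2\phi_2=0$ in $\R^d$. Let $W$ be an unbounded connected open set in which $\phi_1=0$. Then there is $\psi\in L^2_{loc}(\R^d)$, smooth in $W+B_{\delta_2}$, such that
\[
\phi_1=L_2\psi\qquad\text{and}\qquad\phi_2=-L_1\psi .
\]
\end{lem}

\begin{proof}
\textbf{Step 1: Removing the common zeros.}
Let $p$ be the monic polynomial whose roots are the common zeros of $\ell_1$ and $\ell_2$, each with its multiplicity as a zero of $\ell_2$. It is even, of some degree $n\ge2$. Hence $\mathcal P:=p(\sqrt{-\Delta})$ is an elliptic differential operator of order $n$. Put $m:=\ell_2/p$. Division by a polynomial, on $\R^d$ and on $\R$, shows that $L_2=\mathcal PM$, where $\hat M(\xi)=m(|\xi|)$ and $M$ is as in Lemma \ref{lem:john} with $\delta=\delta_2$. The function $m$ has no real zeros, and $\liminf_{t\to\infty}\ell_2(t)>0$ by the Riemann--Lebesgue lemma. Therefore
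\begin{equation}\label{eq:slow}
|\hat M(\xi)|\ge c(1+|\xi|)^{-n},\qquad\xi\in\R^d .
\end{equation}

\textbf{Step 2: Division.}
The zero set of $\hat M$ is the locally finite, disjoint union of the quadrics $\mathcal Z=\{\zeta\in\C^d:\zeta\cdot\zeta=z_0^2\}$ with $m(z_0)=0$. For such $z_0$ we have $z_0\ne0$ and $\ell_1(z_0)\ne0$. Each $\mathcal Z$ is a complex manifold diffeomorphic to the tangent bundle of $S^{d-1}$, so it is connected because $d\ge2$. The function $\hat M$ vanishes on it to a constant order $q$.

The mean of $\hat L_1$ over $z_0S^{d-1}\subset\mathcal Z$ is $\ell_1(z_0)\ne0$. Thus $\hat L_1\ne0$ on a dense subset of $\mathcal Z$. Since $\hat L_1\hat\phi_1=-\hat L_2\hat\phi_2$, all derivatives of $\hat\phi_1$ of order less than $q$ vanish on this subset, and hence on $\mathcal Z$. Consequently $\hat\phi_1/\hat M$ is entire. By \eqref{eq:slow} and the division theorem there is $\mu\in\mathcal E'\cap H^{-n}$ with $M*\mu=\phi_1$. Cancelling $\hat M$ in $\hat L_1\hat\phi_1=-\hat L_2\hat\phi_2$ gives $\mathcal P\phi_2=-L_1\mu$.

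\textbf{Step 3: The potential.}
Since $W$ is unbounded and $\mu$ has compact support, Lemma \ref{lem:john} yields $\mu=0$ in $W+B_{\delta_2}$. Let $\Phi$ be a fundamental solution of $\mathcal P$ and put $\psi:=\Phi*\mu$. By elliptic regularity, $\psi$ belongs to $L^2_{loc}$ and is smooth in $W+B_{\delta_2}$. Finally, $L_2\psi=M*\mathcal P\psi=\phi_1$ and $\phi_2=\Phi*\mathcal P\phi_2=-L_1\psi$.
\end{proof}

The \emph{exterior} $W_E$ of an inclusion is the unbounded component of $\R^d\setminus\supp\chi_E$, where $\supp$ is the essential support. We call $E$ \emph{solid} if $E=\R^d\setminus W_E$ up to a null set. Every compact set $E$ with connected complement is solid, because $\R^d\setminus E\subset W_E$ and $|E\cap W_E|=0$.

\begin{theo}[\textbf{\textit{Identifiability from one measurement}}]\label{thm:main}
Assume (K0), (K1) and (F). Let $E,E'\subset K$ be measurable with $N_E=N_{E'}$. Then
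\[
W_E=W_{E'}\qquad\text{and}\qquad\chi_E=\chi_{E'}\quad\text{a.e. in }W_E+B_{\delta_2}.
\]
In particular, if $E$ and $E'$ are solid, they agree up to a null set. If $d=2$ and they are the interiors of Jordan curves, the curves coincide.
\end{theo}

\begin{proof}
Let $W$ be the unbounded component of the complement of $\supp\chi_E\cup\supp\chi_{E'}$, and let $U:=W+B_{\delta_2}$. This set is open and connected. By \eqref{eq:two}, Lemma \ref{lem:potential} and \eqref{eq:cont}, both $\phi_1$ and $\phi_2$ are continuous in $U$. Hence
\[
\chi_{E\triangle E'}\,uu'=-\phi_1\phi_2
\]
has a continuous representative in $U$. By Lemma \ref{lem:state} its values lie in $\{0\}\cup[c_*^2,\infty)$, and it vanishes in $W$. It therefore vanishes in $U$, that is, $\chi_E=\chi_{E'}$ a.e. in $U$.

Since $U$ is a neighborhood of $\overline W$, every point of $\partial W$ belongs to both supports. So $W$ is a component of the complement of each of them, and $W=W_E=W_{E'}$. The last two assertions follow, since a Jordan curve is the boundary of its exterior.
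\end{proof}

In \cite{SSV} the datum is the state on all of $\Omega$. If the inclusion stays away from $\partial\Omega$, one ball is enough, and it may be far from the interface.

\begin{cor}[\textbf{\textit{Interior data on one ball}}]
Assume (K0), (K1) and (F). Suppose that $K+\overline B_{\delta_1}\subset\Omega$ and that $G:=\Omega\setminus(K+\overline B_{\delta_1})$ is connected. If $u=u'$ a.e. in a ball $B_r(x_0)$ disjoint from $K$, with $x_0\in G$ and $r>\delta_2$, then the conclusions of Theorem \ref{thm:main} hold.
\end{cor}

\begin{proof}
We have $L_2\phi_2=-L_1\phi_1=0$ in $G$ and $\phi_2=0$ in $B_r(x_0)$. Lemma \ref{lem:john} gives $\phi_2=0$ in $G+B_{\delta_2}$. As $G$ contains all points of $\Omega$ near $\partial\Omega$, the support of $\phi_2$ has distance greater than $\delta_2$ from $\partial\Omega$. By \eqref{eq:two}, $N_E-N_{E'}$ is supported in $\Omega$, where it vanishes.
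\end{proof}

Next we consider the perimeter regularized problem of \cite{SSV}, with the flux as the tracked quantity. No topological restriction on the competitors is needed.

\begin{cor}[\textbf{\textit{Consistency of shape optimization}}]
Assume (K0), (K1) and (F), and let $E^\dagger\subset K$ be solid with finite perimeter. Let $\|\bar N_n-N_{E^\dagger}\|_{H^{-1}}\le\sigma_n$, and let $\nu_n>0$ satisfy $\nu_n\to0$ and $\sigma_n^2/\nu_n\to0$. Then
\[
\tfrac12\|N_E-\bar N_n\|_{H^{-1}}^2+\nu_n\Per(E)
\]
has a minimizer $E_n$ among all measurable $E\subset K$, and any such minimizers satisfy $|E_n\triangle E^\dagger|\to0$.
\end{cor}

\begin{proof}
Minimizers exist by compactness in $BV$, lower semicontinuity and Lemma \ref{lem:state}. Comparison with $E^\dagger$ gives $N_{E_n}\to N_{E^\dagger}$ and $\limsup\Per(E_n)\le\Per(E^\dagger)$. Thus $(E_n)$ is precompact in $L^1$, and every limit point $E$ satisfies $N_E=N_{E^\dagger}$ and $\Per(E)\le\Per(E^\dagger)$. By Theorem \ref{thm:main}, $\chi_E=\chi_{E^\dagger}-\chi_H$ for a set $H$ disjoint from $W_{E^\dagger}+B_{\delta_2}$. The measure $D\chi_{E^\dagger}$ is supported in $\partial W_{E^\dagger}$, away from $\overline H$. Hence $\Per(E)=\Per(E^\dagger)+\Per(H)$, which forces $|H|=0$.
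\end{proof}

The model in \cite{SSV} also allows a forcing term $f_E=\chi_1f_1+\chi_2f_2$. Under (K1) this is covered by two measurements: subtract the flux for $f_E$ from the flux for $f_E+f$, where $f$ satisfies (F). For proportional kernels, where (K1) fails, the jump of the forcing term alone identifies the inclusion. This is the situation of the nonsymmetric experiment in \cite[Section 5]{SSV}.

\begin{prop}\label{prop:source}
Let $k_1=\lambda k_2$, and let the forcing term be $f_E$, where $f_1,f_2\in L^2(\Omega)$ and $|f_1-f_2|\ge c>0$ in $K$. Then $N_E=N_{E'}$ implies $|E\triangle E'|=0$ for all measurable $E,E'\subset K$.
\end{prop}

\begin{proof}
The function $\phi:=\lambda\phi_1+\phi_2$ satisfies $L_2\phi=(f_1-f_2)(\chi_E-\chi_{E'})$ in $\R^d$. Suppose $\phi\neq0$ and let $Y:=\conv\supp\phi$. On the connected set $\R^d\setminus Y$ the function $|L_2\phi|$ is continuous by \eqref{eq:cont} and omits the interval $(0,c)$. It vanishes near infinity, hence on all of $\R^d\setminus Y$. The theorem of supports now gives $Y+B_\varepsilon\subset Y$, which is impossible. So $\phi=0$, and the claim follows.
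\end{proof}

\section{Stability of the convex hull}\label{sec:stab}

For $\rho>0$ let $\mathcal A_\rho$ consist of the nonempty compact sets $E\subset K$ with
\[
|E\cap B_r(x)|\ge\rho r^d\qquad\text{for all }x\in E,\ 0<r\le1 .
\]
For suitable $\rho$ this class contains all convex bodies in $K$ whose inradius exceeds a given positive number. Let $d_H$ denote the Hausdorff distance, and fix $R$ such that $\overline\Omega+\overline B_{\delta_i}\subset B_R$ for $i=1,2$.

\begin{theo}[\textbf{\textit{H\"older stability}}]\label{thm:stab}
Let $k_1,k_2$ be radial standard kernels satisfying (K0) with $\delta_1\ne\delta_2$, and assume (F). There is $C=C(\Omega,K,R,k_1,k_2,f,\rho)$ such that for all $E,E'\in\mathcal A_\rho$
\begin{equation}\label{eq:stab}
d_H(\conv E,\conv E')\le C\,\|N_E-N_{E'}\|_{H^{-1}}^{\vartheta},\qquad\vartheta:=\frac{\delta_2}{2(d-1)(d+4)R}.
\end{equation}
\end{theo}

\begin{proof}
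Put $\sigma:=\|N_E-N_{E'}\|_{H^{-1}}$ and $\tau:=d_H(\conv E,\conv E')\le2R$, and assume $\tau>0$. We estimate the mass of $\phi_1$ in a thin cap from both sides. All constants depend only on the data listed in the theorem.

\textbf{Step 1: A good direction.}
By Plancherel's theorem and Lemma \ref{lem:state}, the function
\[
H(\omega):=\int_\R|\hat\phi_1(t\omega)|^2(1+|t|)^{d-1}\,dt
\]
satisfies $\int_{S^{d-1}}H\le C$. The support functions $h_E,h_{E'}$ are $R$--Lipschitz, and $\tau=\max_{S^{d-1}}|h_E-h_{E'}|$. After possibly exchanging $E$ and $E'$, we have $h_E-h_{E'}\ge\tau/2$ on a spherical cap of measure at least $c\tau^{d-1}$. Fix $\omega$ in this cap with $H(\omega)\le C\tau^{1-d}$. Put $h:=h_E(\omega)$, $\varphi_i(z):=\hat\phi_i(z\omega)$ and $\Lambda:=\ell_1\varphi_1+\ell_2\varphi_2$. In view of \eqref{eq:two}, for $y=\Im z\ge0$,
\begin{equation}\label{eq:growth}
|\varphi_1(z)|\le Ce^{hy},\qquad|\varphi_2(z)|\le Ce^{Ry},\qquad|\Lambda(z)|\le C\sigma(1+|z|)e^{Ry}.
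\end{equation}

\textbf{Step 2: Contours separating the zeros.}
The numbers $\beta_i:=(\alpha+2s)/\delta_i$ are different. Choose
\[
0<\beta_-<\beta_2<\beta_+\le\frac{d+5}{2\delta_2}\qquad\text{with}\qquad\beta_1\notin[\beta_-,\beta_+].
\]
The curves $\mathcal C_\pm:=\{t+i\beta_\pm\log(2+|t|):t\in\R\}$ divide the upper half plane into three closed regions $G_0,G_1,G_2$, numbered from below. We use \eqref{eq:lower} for $\ell_2$ in $G_0\cup G_2$ and for $\ell_1$ in $G_1$. These bounds hold outside some disc centered at the origin. Let $p$ be a monic, even, real polynomial that vanishes at all zeros of $\ell_1\ell_2$ in this disc, with multiplicity. Multiplying by a power of $z^2$, we may assume that its degree $n$ is at least $d$ and divisible by $4$. Then
\begin{equation}\label{eq:quot}
\begin{aligned}
|p/\ell_2|&\le C(1+|z|)^n\ \text{ in }G_0,&\qquad |p/\ell_2|&\le C(1+|z|)^{n+\alpha}e^{-\delta_2y}\ \text{ in }G_2,\\
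|p/\ell_1|&\le C(1+|z|)^n\ \text{ in }G_1,& |p/(\ell_1\ell_2)|&\le C(1+|z|)^n\ \text{ on }\mathcal C_\pm .
\end{aligned}
\end{equation}
In particular, these quotients have no poles in the indicated sets.

\textbf{Step 3: The test function and the lower bound.}
Fix an integer $q>n+\alpha+5+2R\beta_+$ and a real $\eta\in C^q(\R)$, supported in $[-1,1]$, with $\eta(t)=(1+t)^{q+1}$ on $[-1,0]$. For $0<r\le\min\{1,\tau/2,\delta_2/2\}$ define
\[
\theta(t):=r^np(-i\partial_t)\Big[\eta\Big(\frac{t-h}r\Big)\Big],\qquad\Theta(z):=\hat\theta(-z)=r^{n+1}p(z)e^{ihz}\hat\eta(-rz).
\]
Then
\begin{equation}\label{eq:Theta}
|\Theta(z)|\le Cr^{n+1}|p(z)|(1+r|z|)^{-q}e^{(r-h)y},\qquad y\ge0 .
\end{equation}
On $[-1,0]$ we have $0\le\eta^{(j)}\le\eta^{(n)}$ for $j\le n$. So if $r$ is below a fixed constant, then $\theta(t)\ge\frac12\eta^{(n)}((t-h)/r)\ge 0$ for $t\le h$. In the half space $x\cdot\omega>h-r$ we have $\phi_1=\chi_Eu$. The density bound at a point of $E$ with $x\cdot\omega=h$, together with $u\ge c_*$, gives
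\begin{equation}\label{eq:below}
cr^d\le2\pi\int_{\R^d}\phi_1(x)\theta(x\cdot\omega)\,dx=\int_\R\varphi_1\Theta\,dz=I_P-I_Q .
\end{equation}
Here $\ell_2=P-Q$ as in Lemma \ref{lem:symbol}, and
\[
I_P:=\int_\R\frac{\varphi_1}{\ell_2}P\Theta\,dz,\qquad I_Q:=\int_\R\frac{\varphi_1}{\ell_2}Q\Theta\,dz .
\]

\textbf{Step 4: The term $I_Q$ is of higher order.}
On $\R$ we have $|Q(t)|\le C(1+|t|)^{-\alpha}$, and $\alpha+(d-1)/2=d$. By \eqref{eq:quot}, \eqref{eq:Theta} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:IQ}
|I_Q|\le CH(\omega)^{1/2}r^{n+1}\Big(\int_0^\infty\frac{(1+t)^{2(n-d)}}{(1+rt)^{2q}}\,dt\Big)^{1/2}\le C\tau^{(1-d)/2}r^{d+1/2}.
\end{equation}

\textbf{Step 5: The term $I_P$ is controlled by the data.}
We have $|P(z)|\le C(1+|z|)^2e^{\delta_2y/4}$. Also $\delta_2/4+r-h\le R$, because $|h|\le R-\delta_2$. In $G_0\cup G_1$ the exponential factors in $P$, \eqref{eq:growth} and \eqref{eq:Theta} therefore contribute at most $(2+|z|)^{2R\beta_+}$. By the choice of $q$, Cauchy's theorem applies in these regions. We move the contour from $\R$ to $\mathcal C_-$ and insert
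\[
\frac{\varphi_1}{\ell_2}=\frac{\Lambda}{\ell_1\ell_2}-\frac{\varphi_2}{\ell_1}.
\]
We then move the integral containing $\varphi_2/\ell_1$ to $\mathcal C_+$ and use the same identity there. This gives
\[
I_P=\Big(\int_{\mathcal C_-}-\int_{\mathcal C_+}\Big)\frac{\Lambda}{\ell_1\ell_2}P\Theta\,dz+\int_{\mathcal C_+}\frac{\varphi_1}{\ell_2}P\Theta\,dz .
\]
The last integrand is holomorphic in $G_2$. For fixed $r$ it is $O(|z|^{n+\alpha+2-q}e^{(r-3\delta_2/4)y})=O(|z|^{-2})$ there, so its integral vanishes. Consequently
\begin{equation}\label{eq:IP}
|I_P|\le C\sigma r^{n+1}\int_0^\infty\frac{(1+t)^{n+3+2R\beta_+}}{(1+rt)^{q}}\,dt\le C\sigma r^{-3-2R\beta_+}.
\end{equation}

Finally choose $r:=c'\tau^{d-1}$ with a small constant $c'>0$. This choice is admissible, and \eqref{eq:IQ} is absorbed by the left side of \eqref{eq:below}. With \eqref{eq:IP} we obtain $r^{d+3+2R\beta_+}\le C\sigma$. Since $r\le1$ and $d+3+2R\beta_+\le2(d+4)R/\delta_2$, this proves \eqref{eq:stab}.
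\end{proof}

In the square integrable case the exponent cannot be of larger order than the horizon. This follows from an entropy argument in the manner of Mandache \cite{Man}.

\begin{prop}\label{prop:optimal}
In the setting of Theorem \ref{thm:stab} let $s=0$, let $K$ contain a ball, and let $\rho$ be sufficiently small. Suppose that $n:=\lfloor(\dist(K,\partial\Omega)-\delta_1)/\delta_2\rfloor\ge1$. Then an estimate of the form \eqref{eq:stab} can hold only with an exponent $\vartheta\le4/((d-1)n)$.
\end{prop}

\begin{proof}
The operator $Tv:=\chi_\Omega\,(k_2*v)/\|k_2\|_{L^1}$ is Hilbert--Schmidt on $L^2(\Omega)$, and $1-T$ is invertible by Lemma \ref{lem:state}. Take $E'=\emptyset$ and put $v:=-L_1\phi_1/\|k_2\|_{L^1}$. This function is supported in $K+\overline B_{\delta_1}$ and bounded in $L^2$ uniformly in $E$. By \eqref{eq:two},
\[
\phi_2=\sum_{l<n}T^lv+T^n(1-T)^{-1}v,\qquad N_E-N_\emptyset=(1-\chi_\Omega)\,k_2*\phi_2 .
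\]
The terms with $l<n$ do not contribute to the flux, because of their supports. The $j$th entropy number of a Hilbert--Schmidt operator is $O(j^{-1/2})$, and entropy numbers are submultiplicative \cite{CS}. Hence the set of all fluxes is covered by $2^j$ balls of radius $Cj^{-n/2}$ in $L^2$.

Now choose $j+1$ disjoint caps of height $cj^{-2/(d-1)}$ in a ball contained in $K$. Cutting off any subfamily of them gives $2^{j+1}$ convex bodies in $\mathcal A_\rho$ with mutual distances at least $cj^{-2/(d-1)}$. Two of them have fluxes in the same ball. Thus $j^{-2/(d-1)}\le Cj^{-\vartheta n/2}$ for all large $j$.
\end{proof}

\section{Examples of invisible interfaces}\label{sec:cloak}

The common potential can also be used to construct inclusions with equal data. In this section each $k_i$ is a positive multiple of the indicator function of an interaction set $S_i$. We fix $\delta_1\ne\delta_2$ and a number $r$ with $0<2r<\min\{\delta_1,\delta_2,|\delta_1-\delta_2|\}$. We assume that $K$ contains $[-2\delta,2\delta]^d$, where $\delta:=\max\{\delta_1,\delta_2\}$. For squares, $\delta_i$ denotes half the side length.

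\begin{theo}[\textbf{\textit{Exact invisibility}}]\label{thm:cloak}\leavevmode
\begin{enumerate}
\item[(i)] Let $S_i=B_{\delta_i}$ and $X:=B_r$. For measurable $F\subset X$ let
\[
E:=\{x:\delta_2-r<|x|<\delta_2+r\}\cup F .
\]
For every $f\in L^2(\Omega)$ that is constant on $X$, the flux $N_E$ depends on $F$ only through its volume.
\item[(ii)] Let $d=2$, $S_i=(-\delta_i,\delta_i)^2$ and $X:=(-r,r)^2$. There is an infinite dimensional family of distinct smooth Jordan curves whose interiors all give the same flux, for every $f\in L^2(\Omega)$ that is constant on $X$.
\end{enumerate}
\end{theo}

\begin{proof}
Let $\Pi_i$ be the convolution with $\chi_{S_i}/|S_i|$, and put $v_i:=\|k_i\|_{L^1}u_i$ and $v:=v_1+v_2$. Then $L_iu_i=(1-\Pi_i)v_i$, and
\begin{equation}\label{eq:v}
v=f+\Pi_1v_1+\Pi_2v_2\quad\text{in }\Omega .
\end{equation}
In both cases we choose sets $\Sigma_1,\Sigma_2\subset K$, disjoint from each other and from $X$, such that $\Sigma_2\subset E$ and $\Sigma_1\cap E=\emptyset$. Thus $v_i=0$ on $\Sigma_i$. Let $E'$ agree with $E$ outside $X$, and put $\psi:=(\chi_{E'}-\chi_E)v$. Suppose that
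\begin{equation}\label{eq:shell}
\Pi_i\psi=0\quad\text{outside }\Sigma_i,\qquad i=1,2 .
\end{equation}
Then the functions
\[
v_1':=v_1+(1-\Pi_2)\psi=\chi_{E'}v-\Pi_2\psi,\qquad v_2':=v_2-(1-\Pi_1)\psi=(1-\chi_{E'})v+\Pi_1\psi
\]
vanish outside $E'$ and outside $\Omega\setminus E'$, respectively. Moreover $\sum_i(1-\Pi_i)v_i'=\sum_i(1-\Pi_i)v_i$ in $\R^d$. By uniqueness, the $v_i'/\|k_i\|_{L^1}$ are the phase densities for $E'$, and $N_{E'}=N_E$. It remains to verify \eqref{eq:shell}.

\textbf{Case (i): Balls.}
Let $\Sigma_i:=\{\delta_i-r<|x|<\delta_i+r\}$. For $x\in X$ the sets $x+S_i$ and $S_i$ differ only within $\Sigma_i$, where $v_i=0$. By \eqref{eq:v}, $v$ is constant on $X$. If $|E'\cap X|=|E\cap X|$, it follows that $\int\psi=0$. For $x\notin\Sigma_i$ the ball $x+S_i$ either contains $X$ or misses it. This gives \eqref{eq:shell}.

\textbf{Case (ii): Squares.}
Let $\Sigma_i:=\{|x_1|<\delta_i+r,\ \delta_i-r<|x_2|<\delta_i+r\}$. The square $X$ and the four rectangles forming $\Sigma_1\cup\Sigma_2$ lie in horizontal strips with disjoint closures. Take a smooth Jordan domain $E\subset K$ shaped like the letter E and disjoint from $\Sigma_1$. Its upper and lower bars contain the two parts of $\Sigma_2$, and its vertical bar lies to the left of all the rectangles. Its middle bar is a part of the strip $|x_2|<r/2$ and passes through $X$.

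For $g\in C_c^\infty(-r,r)$ with $|g|<r/2$, obtain $E'$ by replacing $E\cap X$ with $\{x\in X:|x_2-g(x_1)|<r/2\}$. This is again a smooth Jordan domain. For $x\in X$ the squares $x+S_i$ and $(x_1,0)+S_i$ differ only within $\Sigma_i$. By \eqref{eq:v}, $v$ depends only on $x_1$ in $X$, and hence $\int\psi\,dx_2=0$ for almost every $x_1$. For $x\notin\Sigma_i$ the square $x+S_i$ contains each vertical section of $X$ either entirely or not at all. This gives \eqref{eq:shell}.
\end{proof}

In (i) the assumptions (K0) and (K1) hold, and $W_E+B_{\delta_2}=\{|x|>r\}$. So the depth $\delta_2$ in Theorem \ref{thm:main} cannot be increased. Part (ii) shows that the theorem does not extend to square interaction sets in the background. In both cases the forcing term induced by an exterior volume constraint vanishes on $X$. These inclusions therefore have the same exterior Dirichlet--to--Neumann map.

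\section{Concluding remarks and future work}

For kernels selected by the point of departure, and under (K0), (K1) and (F), one flux measurement identifies a solid inclusion of any shape. Cavities and square interaction sets can destroy uniqueness, even if all exterior measurements are available.

We have not treated kernels that also depend on the material at the point of arrival. Theorem \ref{thm:main} cannot hold for all of them. For a symmetric square integrable kernel, the nonnegative forcing term $\int_{\R^d\setminus\Omega}\gamma(x,y)\,dy$ produces the state $\chi_\Omega$ for every inclusion far from $\partial\Omega$. Three questions remain open: stability beyond the convex hull, uniqueness for strictly convex but nonradial background interaction sets, and uniqueness from one measurement when the kernels are not proportional and the forcing term also depends on the interface.

\appendix
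\section{Proof of Lemma \ref{lem:state}}\label{app:state}

In terms of $w\in V$, equation \eqref{eq:state} is
\begin{equation}\label{eq:w}
A_0(w,v)+(\varpi w-Jw,v)_{L^2}=(f,v)_{L^2}\qquad\text{for all }v\in V,
\end{equation}
where $\varpi:=\sum_i\chi_i\|j_i\|_{L^1}$, $Jw:=\sum_ij_i*(\chi_iw)$ and
\[
A_0(w,v):=\frac12\iint(w(x)-w(y))(v(x)-v(y))k_0(x-y)\,dy\,dx .
\]
The form $A_0$ is bounded and coercive on $V$ by the nonlocal Poincar\'e inequality \cite{DGLZ}. Convolution with $j_i$ is compact from $L^2(\Omega)$ to $L^2(\R^d)$.

\medskip\noindent\textbf{Existence, uniqueness and sign.}
In this step $\chi_1=1-\chi_2$ may be any measurable function with values in $[0,1]$. Let $w$ solve \eqref{eq:w} with $f\le0$, and put $Y:=\{w>0\}$. Test with $\min\{nw^+,1\}\in V$ and let $n\to\infty$. The integrand in $A_0$ is nonnegative, so Fatou's lemma gives
\[
0\ge\int_Y\int_{\R^d\setminus Y}(w(x)-w(y))k_0(x-y)\,dy\,dx+\int_Y(\varpi w-Jw)\,dx .
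\]
The last integral is at least $\int_{\R^d}(\varpi w^+-Jw^+)\,dx=0$. Hence $\chi_Y(x)=\chi_Y(y)$ for almost all pairs with $|x-y|<\varepsilon$. Since $Y$ is bounded, $|Y|=0$. Applied to $\pm w$, this proves uniqueness, and existence follows from the Fredholm alternative. It also shows that $f\ge0$ implies $w\ge0$.

\medskip\noindent\textbf{Upper bound and continuity.}
Assume (F), and suppose that the solutions $w_n$ for some inclusions $E_n$ satisfy $\|w_n\|_V\to\infty$. Put $\tilde w_n:=w_n/\|w_n\|_V\ge0$. Along a subsequence, $\tilde w_n\rightharpoonup w$ in $V$ and $\chi_{E_n}\tilde w_n\rightharpoonup\chi_1w$ in $L^2$, for some function $\chi_1$ with values in $[0,1]$. The limit solves \eqref{eq:w} with this $\chi_1$ and $f=0$. Coercivity and the compactness of the convolutions give $(Jw,w)>0$. So $w\ne0$, which contradicts uniqueness. Thus the solutions are bounded in $V$, uniformly in $E$.

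If $\chi_{E_n}\to\chi_E$ in $L^1$, every weak limit $w$ of a subsequence of $(w_n)$ satisfies $\chi_{E_n}w_n\rightharpoonup\chi_Ew$ along it. Hence $w$ is the solution for $E$. The formula $N_E=f-L_0w-\varpi w+Jw$ then yields $N_{E_n}\rightharpoonup N_E$.

\medskip\noindent\textbf{Lower bound.}
Let $\lambda:=\max_i\|j_i\|_{L^1}$, and let $w_0\in V$ solve $(L_0+\lambda)w_0=f$ in $\Omega$. This function does not depend on $E$. The operator $L_0+\lambda$ obeys the weak comparison principle, as one sees by testing with negative parts. Since $(L_0+\lambda)w\ge f$, we have $w\ge w_0\ge0$.

Let $\Omega_+$ be the set of $x\in\Omega$ with $\int_{B_\varepsilon(x)}w_0>0$. It is nonempty. Given $x\in\Omega_+$, choose a small ball $B_r(x)\subset\Omega$ and $\eta\in C_c^\infty(B_{\varepsilon-r}(x)\setminus\overline B_r(x))$ with $0\le\eta\le1$ and $\eta w_0\ne0$. Then
\[
(L_0+\lambda)\big((1-\eta)w_0\big)=f+k_0*(\eta w_0)\ge c>0\quad\text{in }B_r(x).
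\]
Comparison with a small multiple of a bump function supported in $B_r(x)$ shows that $w_0$ is bounded below by a positive constant near $x$. In particular $B_\varepsilon(x)\cap\Omega\subset\Omega_+$. As $\Omega$ is connected, $\Omega_+=\Omega$. The compactness of $K$ completes the proof. \qed

\section{Proof of Lemma \ref{lem:symbol}}\label{app:symbol}

Replacing $k$ by its average over rotations does not change $\ell$, so let $k$ be radial. Then
\[
\ell(z)=\int_\R(1-\cos zt)\kappa(t)\,dt,\qquad\kappa(t):=\int_{\R^{d-1}}k(t,x')\,dx' .
\]
The substitution $x'=(\delta^2-t^2)^{1/2}v$ shows that $\kappa(t)=(\delta^2-t^2)_+^{\alpha-1}\kappa_0(t)$. Here $\kappa_0$ is positive and smooth on $[-\delta,\delta]$, except at $t=0$ in the singular case. The value $\kappa_0(\delta)$ is a dimensional multiple of the limit of $k$ at $\partial B_\delta$. In the singular case, comparison with the untruncated kernel shows that $\kappa(t)-c_0|t|^{-1-2s}$ is smooth near $0$ for some $c_0>0$. In the other case put $c_0:=0$.

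Let $\eta\in C_c^\infty(-\delta/4,\delta/4)$ be even and equal to one near $0$. Define
\[
\kappa_1:=\kappa-c_0|t|^{-1-2s}\eta,\qquad Q:=\hat\kappa_1,\qquad P:=Q(0)+c_0S,
\]
where $S(z):=\int_\R(1-\cos zt)|t|^{-1-2s}\eta(t)\,dt$. Then $\ell=P-Q$.

To expand $Q$, use a smooth cutoff to write $\kappa_1=\kappa_++\kappa_-$, where $\kappa_-$ is supported in $[-\delta,0]$ and $\kappa_+$ vanishes near $-\delta$. The endpoint expansion of Fourier integrals \cite[Chapter II]{Erd} gives, for $g\in C_c^\infty(\R)$ and real $z\to\pm\infty$,
\[
\int_0^\infty e^{izt}t^{\alpha-1}g(t)\,dt=\Gamma(\alpha)g(0)(1-iz)^{-\alpha}+O(|z|^{-\alpha-1}).
\]
By the Phragm\'en--Lindel\"of principle this holds for all $y\ge0$. Thus $\hat\kappa_+(z)=b(-iz)^{-\alpha}e^{-i\delta z}(1+O(|z|^{-1}))$ with $b=\Gamma(\alpha)(2\delta)^{\alpha-1}\kappa_0(\delta)$. Likewise $\hat\kappa_-=O(|z|^{-\alpha})$ on $\R$, and hence for $y\ge0$, where $\hat\kappa_-$ is bounded. This proves the formula for $Q$.

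If $s=0$, then $P=\|k\|_{L^1}$. If $s>0$, scaling shows that $t^{-2s}S(t)$ has a positive limit as $t\to+\infty$. Integration by parts gives
\[
zS'(z)-2sS(z)=-\int_\R(1-\cos zt)|t|^{-1-2s}\,t\eta'(t)\,dt=O(1)+O\big(|z|^{-\alpha-1}e^{\delta y/4}\big),
\]
since $\eta'$ vanishes near $0$. The left side equals $z^{1+2s}(z^{-2s}S)'$. Integrating $(z^{-2s}S)'$ along the circular arc from $|z|$ to $z$, on which the imaginary part increases, proves the formula for $P$. \qed

\end{document}
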